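# Beating 3/2 on the penalties in the metric prize collecting traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prize collecting traveling salesman problem with metric edge costs and no minimum prize requirement. We give a deterministic polynomial time algorithm whose cost is at most $3/2$ times the length, plus $3/2-2\cdot10^{-7}$ times the penalty, of every solution of the linear programming relaxation. As a consequence, every $(3/2-\varepsilon)$-approximation algorithm for the metric traveling salesman problem yields a $(3/2-\varepsilon^2/(6\cdot10^7))$-approximation algorithm for the prize collecting problem. The previous such transfer, due to Alimi, saves $\varepsilon^3/16$ and needs a guarantee relative to the Held–Karp bound. With the deterministic algorithm of Karlin, Klein and Oveis Gharan, the ratio improves from $3/2-10^{-108}/16$ to $3/2-10^{-80}$.

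*Key words:* Linear programming, parity correction, prize collecting, traveling salesman problem, worst-case analysis.

## 1. Introduction

We are given a complete graph $G=(V,E)$, rational edge lengths $c_e\ge0$ that obey the triangle inequality, and a rational penalty $\pi_v\ge 0$ for each vertex. The cost of a tour through a subset of $V$ is its length plus the penalties of the vertices it misses, and we seek a tour of least cost. A tour may consist of one vertex, or of one edge used twice. Since every vertex can be tried in turn, we assume that the tour must contain a given root $r$.

Bienstock, Goemans, Simchi-Levi and Williamson (1993) obtained the ratio $5/2$ by rounding a linear program. The ratio was lowered to 2 by Goemans and Williamson (1995), below 2 by Archer, Bateni, Hajiaghayi and Karloff (2011), and to 1.915 by Goemans (2009). It then fell to 1.774 (Blauth and Nägele, 2023), 1.599 (Blauth, Klein and Nägele, 2024) and 1.556 (Li, 2026b).

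The closest earlier work is that of Alimi (2026), who reached $3/2$. He also showed that a ratio of $3/2-\varepsilon$ for the metric traveling salesman problem (TSP), measured against the Held–Karp bound, gives the ratio $3/2-\varepsilon^3/16$. With the value $\varepsilon=10^{-36}$ of Karlin, Klein and Oveis Gharan (2023), this is $3/2-10^{-108}/16$.

We use the following relaxation, in which $\delta(W)$ is the set of edges with exactly one end in $W$.

**Problem $P(r)$:**

$$Z_{\rm LP}=\text{minimize}\quad \sum_{e\in E}c_ex_e+\sum_{v\in V}\pi_v(1-y_v)$$

$$\text{subject to}\quad x(\delta(W))\ge 2y_v\qquad \forall\, v\in W\subseteq V\setminus\{r\},\tag{1.1}$$

$$x\ge0,\qquad 0\le y\le 1,\qquad y_r=1.$$

For a feasible $(x,y)$ write
$$L=c(x),\qquad P(A)=\sum_{v\in A}\pi_v(1-y_v),\qquad P=P(V).$$
Every tour gives a feasible solution of the same cost, so $Z_{\rm LP}$ is at most the optimal cost $Z^*$. Every solution of the relaxation of Bienstock et al. is also feasible.

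Alimi's first algorithm costs at most $\frac32L+\frac32P$. Our main result lowers the second coefficient without raising the first. We present a deterministic heuristic, called the Cluster (CL) heuristic, such that for every feasible $(x,y)$

$$Z^{\rm CL}\le \tfrac32L+\left(\tfrac32-\kappa\right)P,\qquad \kappa=2\cdot10^{-7}.\tag{1.2}$$

We then combine it with an arbitrary $(3/2-\varepsilon)$-approximation algorithm for the metric TSP, and prove that the Combined (CB) heuristic satisfies

$$Z^{\rm CB}/Z^*\le \frac32-\frac{\varepsilon^2}{6\cdot10^7}.\tag{1.3}$$

The TSP algorithm need not be analyzed against the Held–Karp bound. If it is, then (1.3) holds with $Z_{\rm LP}$ in place of $Z^*$. The saving in (1.3) exceeds $\varepsilon^3/16$ whenever $\varepsilon\le2.6\cdot10^{-7}$. It gives a deterministic ratio of $3/2-10^{-80}$. These savings are numerically tiny, and they remain smaller than the saving for the TSP itself.

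Like Alimi, we grow a tree by the primal–dual method and let the parity correction collect vertices outside the tree. His analysis of the tree, and his parity correction, are both used below. What is new is a second parity correction. We group the vertices outside the tree into clusters, each of which the fractional solution enters about once. We choose a random join that passes through a cluster with probability about $1/2$, and we control where it enters and leaves. If the entry and exit points are concentrated near two vertices, we cross the cluster with an algorithm for the path TSP. If they are spread out, a suitably pruned spanning tree of the cluster does better than doubling. In both cases we gain a constant fraction of the penalty of the cluster.

## 2. Preliminaries

For an even set $Q$ of vertices, a *$Q$-join* is an edge set whose vertices of odd degree are exactly those of $Q$. A *fractional $Q$-join* is a vector $z\ge0$ with $z(\delta(W))\ge1$ whenever $|W\cap Q|$ is odd. All vectors in this paper are rational. We need four known results.

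**Lemma 2.1** (Lovász, 1976, Goemans and Bertsimas, 1990). *Let $x\ge0$ and $A\subseteq V$.*

(a) *There is a vector $\tilde x\ge0$ that vanishes on all edges meeting $A$, has $c(\tilde x)\le c(x)$ and $\tilde x(\delta(W))\le x(\delta(W))$ for all $W$, and has the same minimum cut value as $x$ between any two vertices outside $A$.*

(b) *If $x(\delta(W))\ge2$ whenever $W$ separates two vertices of $A$, then the Held–Karp bound for the TSP on $A$ is at most $c(x)$.* □

Both parts follow by splitting off in an Eulerian multiple of $x$. For $|A|\le 2$ we take the Held–Karp bound to be the length of the unique tour.

**Theorem 2.2** (Edmonds and Johnson, 1973, Grötschel, Lovász and Schrijver, 1988). *Given a fractional $Q$-join $z$ in a multigraph, one can find in polynomial time a distribution on polynomially many $Q$-joins that uses each edge $e$ with probability at most $z_e$.* □

**Theorem 2.3** (Sebő and van Zuylen, 2019). *Let $H\subseteq V$ and $s,t\in H$, possibly equal. Let $\xi\ge0$ be a vector on the edges inside $H$. Suppose that $\xi$ has value at least 1 on each cut of $H$ separating $s$ from $t$, and at least 2 on every other nontrivial cut of $H$. Then one can find in polynomial time a walk in $H$ from $s$ to $t$ that visits all of $H$ and has length at most $\frac{26}{17}c(\xi)$.* □

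The theorem is usually stated with distinct ends and with degree constraints. To obtain the form above, add copies $s',t'$ at distance zero from $s,t$, and give value 1 to the edges $ss'$, $s't'$ and $t't$. All cuts now have value at least 2. Split off at the vertices of $H$ until each has degree 2, as in the appendix of Bienstock et al. (1993), and delete $s't'$. The result is a solution of the usual relaxation for the ends $s',t'$.

Let $r\in K\subseteq V$, let $\bar K=V\setminus K$, and let $Q\subseteq K$ be even. A *completion* is a multigraph $N$ whose odd vertices are those of $Q$, and in which every component with an edge meets $K$. Its *cost* is $c(N)$ plus the penalties of the vertices of $\bar K$ that it misses. If $B$ is a tree on $K$ with odd vertex set $Q$, then shortcutting $B+N$ gives a tour whose cost is at most $c(B)$ plus the cost of $N$. Write $\hat y(W)=\max_{v\in W}y_v$.

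**Lemma 2.4** (Alimi, 2026, Lemma 2.2). *One can find in polynomial time a completion with the following property. Let $y\in[0,1]^V$, and let $z$ be a fractional $Q$-join with $z(\delta(W))\ge\hat y(W)$ for all nonempty $W\subseteq\bar K$. Then the completion costs at most*
$$c(z)+\tfrac34\pi(\bar K)+\tfrac14P(\bar K).\qquad\square$$

We next recall the growth procedure of Goemans and Williamson (1995), with a parameter $b>0$. It maintains a forest $F$, initially without edges, and numbers $\lambda_C$, initially zero. Put $\Lambda(A)=\sum_{C\subseteq A}\lambda_C$. A component $C$ of $F$ is *active* if $r\notin C$ and $\Lambda(C)<b\pi(C)$. We raise $\lambda_C$ at unit rate for all active components. When an edge $e$ between two components satisfies $\sum_{C:e\in\delta(C)}\lambda_C=c_e$, we add it to $F$, treating ties one at a time. We stop when no component is active.

A *region* is a set that avoids $r$ and is a component at some time. The regions form a laminar family, and each induces a subtree of $F$. A region is *dead* if $\Lambda(C)=b\pi(C)$ at the end. By construction and laminarity,

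$$\sum_{C:\,e\in\delta(C)}\lambda_C\le c_e\quad\forall e\in E,\quad\text{with equality for }e\in F,\tag{2.1}$$

$$\Lambda(A)\le b\pi(A)\quad\forall A\subseteq V\setminus\{r\},\quad\text{with equality if $A$ is a union of dead regions.}\tag{2.2}$$

Take the tree of $F$ that contains $r$. As long as some dead region has exactly one remaining edge leaving it, delete the vertices of that region. Call the resulting tree $B$, its vertex set $K$, and its set of odd vertices $Q$. Then $\bar K$ is a union of dead regions, so $\Lambda(\bar K)=b\pi(\bar K)$.

Let $K_0\subseteq K$ be the set of vertices that lie in no dead region. For $U\subseteq K\setminus\{r\}$, let $\Gamma(U)$ be the sum of $\lambda_C$ over the regions with $\emptyset\ne C\cap K\subseteq U$. Put $\Gamma=\Gamma(K\setminus\{r\})$.

**Lemma 2.5** (Alimi, 2026, Archer et al., 2011). *Let $U\subseteq K\setminus\{r\}$.*

(a) $\Gamma(U)\le b\pi(U)$.

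(b) *One can find $I\subseteq B$ such that every vertex of $U$ has even degree in $B+I$, and $c(B)+c(I)\le2\Gamma+2b\pi(U)$.*

(c) *Some edge set of length at most $2b\pi(U)$ connects every vertex of $U\cap K_0$ to $K\setminus U$.*

Those authors keep the root component active, so we give a proof for our variant in the Appendix.

## 3. Analysis of the CL heuristic

Let $(x,y)$ be feasible for Problem $P(r)$, and run the growth procedure. For $\tau\in(0,1]$ let $U_\tau=\{v\in K:y_v<\tau\}$. Let $I_\tau$ be the incidence vector of the set given by Lemma 2.5(b) for $U_\tau$. Define

$$u=\int_0^1I_\tau\,d\tau,\qquad \Delta=\sum_{C\subseteq\bar K}\lambda_C\big(x(\delta(C))-2\hat y(C)\big).$$

By (1.1), every term of $\Delta$ is nonnegative. The next lemma is Alimi's estimate for the tree, with the slack $\Delta$ retained.

**Lemma 3.1.** *For every $b>0$,*

$$2\Gamma+2b\pi(\bar K)+\Delta\le L+2bP,\tag{3.1}$$

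$$c(B)+c(u)\le L-\Delta-2b\pi(\bar K)+2bP(\bar K)+4bP(K).\tag{3.2}$$

*Moreover, if $x'\ge0$ satisfies (1.1) for all $v\in K$, then $x'/2+u$ is a fractional $Q$-join.*

**Proof.** For a region meeting $K$, we have $C\cap K\subseteq U_\tau$ exactly when $\tau>\hat y(C\cap K)$. Lemma 2.5(a) therefore gives

$$\sum_{C\cap K\ne\emptyset}\lambda_C\big(1-\hat y(C\cap K)\big)=\int_0^1\Gamma(U_\tau)\,d\tau\le bP(K).$$

Applying (2.2) to the sets $\{v\in\bar K:y_v<\tau\}$ in the same way gives $\sum_{C\subseteq\bar K}\lambda_C(1-\hat y(C))\le bP(\bar K)$. Hence, by (2.1) and (1.1),

$$L\ge\sum_C\lambda_Cx(\delta(C))\ge2\big(\Gamma-bP(K)\big)+2\big(b\pi(\bar K)-bP(\bar K)\big)+\Delta,$$

which is (3.1). Integrating Lemma 2.5(b) gives $c(B)+c(u)\le2\Gamma+2bP(K)$, and (3.2) follows.

Now let $r\notin W$ with $|W\cap Q|$ odd, and put $h=\hat y(W\cap K)$. Then $x'(\delta(W))/2\ge h$. For $\tau>h$, all vertices of $W$ have even degree in $B+I_\tau$. Since $B$ has an odd number of edges in $\delta(W)$, so has $I_\tau$. Thus $u(\delta(W))\ge1-h$. □

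For the rest of this section and in Section 4 we fix
$$b=\tfrac38-5\cdot10^{-8},\qquad\text{so that}\qquad 2b=\tfrac34-10^{-7},\quad 4b=\tfrac32-\kappa.$$

By Lemma 3.1, the vector $z=x/2+u$ satisfies the assumptions of Lemma 2.4. So there is a first completion of cost at most

$$\tfrac12L+c(u)+\tfrac34\pi(\bar K)+\tfrac14P(\bar K).\tag{3.3}$$

To cancel the term $\frac34\pi(\bar K)$ against (3.2) one needs $b\ge3/8$, and then the coefficient of $P(K)$ is at least $3/2$. The following lemma, proved in Section 4, removes this obstacle.

**Lemma 3.2.** *Given $(x,y)$, one can find in deterministic polynomial time a second completion, of cost at most*

$$\tfrac12L+c(u)+0.748\,\pi(\bar K)+6100\,P(\bar K)+4800\,\Delta.\tag{3.4}$$

The CL heuristic first finds a feasible $(x,y)$ that minimizes $\frac32L+(\frac32-\kappa)P$. This is possible by the ellipsoid method, since (1.1) can be separated by minimum cuts. It then builds $B$ and the two completions, and returns the cheaper of the two tours.

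**Theorem 3.3.** *For every feasible solution of Problem $P(r)$, $\;Z^{\rm CL}\le\frac32L+(\frac32-\kappa)P$.*

**Proof.** It suffices to prove this for the solution chosen by the heuristic. Give weight $w=5\cdot10^{-5}$ to (3.4) and weight $1-w$ to (3.3). Since $\frac34-0.002\,w=2b$,

$$\begin{aligned}
Z^{\rm CL}&\le c(B)+c(u)+\tfrac12L+2b\pi(\bar K)+0.555\,P(\bar K)+0.24\,\Delta\\
&\le\tfrac32L+4bP(K)+(2b+0.555)P(\bar K)-0.76\,\Delta&&\text{(from (3.2))}\\
&\le\tfrac32L+4bP.\qquad\square
\end{aligned}$$

## 4. The second completion

Put $\eta=10^{-4}$ and $D=\{v\in\bar K:y_v<1-\eta\}$. Then $\pi(D)\le P(\bar K)/\eta$.

Call a region $C\subseteq\bar K$ *good* if $C\not\subseteq D$ and $x(\delta(C))\le2+2\eta$. The maximal good regions are the *clusters*, and they are pairwise disjoint. Let $\Lambda^*$ be the sum of $\lambda_C$ over the good regions. A region in $\bar K$ that is not good either lies in $D$ or contributes at least $2\eta\lambda_C$ to $\Delta$. By (2.2),

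$$\Lambda^*\ge b\pi(\bar K)-b\pi(D)-\frac{\Delta}{2\eta}.\tag{4.1}$$

By Lemma 2.1(a), there is a vector $\tilde x\ge0$ with the following properties:

- $c(\tilde x)\le L$, and $\tilde x$ vanishes on the edges meeting $D$;
- $\tilde x$ satisfies (1.1) for all $v\notin D$;
- $\tilde x(\delta(S))\le2+2\eta$ for every cluster $S$.

We find one by linear programming. By Lemma 3.1, $z=\tilde x/2+u$ is a fractional $Q$-join. It agrees with $\tilde x/2$ on every edge meeting a cluster, because $u$ is supported on $B$.

Fix a cluster $S$ and let $H=S\setminus D$. The *depth* of $a\in S$ is
$$d(a)=\sum_{C:\,a\in C\subseteq S}\lambda_C\le\Lambda(S).$$
For $a\in H$ let $\omega(a)$ be the total $\tilde x$-value of the edges of $\delta(S)$ at $a$. Put $M=\omega(H)/2=z(\delta(S))$, so that $1-\eta\le M\le1+\eta$.

Let $\tilde x_H$ be the restriction of $\tilde x$ to the edges inside $H$, and define
$$X_1=c(\tilde x_H),\qquad X_2=\sum_{a\in H}\omega(a)d(a),\qquad X(S)=X_1+X_2.$$
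By (2.1), $X(S)\ge\sum_{C\subseteq S}\lambda_C\tilde x(\delta(C))$. Every good region $C$ lies in a cluster and has $\tilde x(\delta(C))\ge2-2\eta$. Summing over the clusters,

$$\sum_SX(S)\ge2(1-\eta)\Lambda^*,\qquad\sum_S\Lambda(S)\ge\Lambda^*.\tag{4.2}$$

For $a,a'\in S$, a *pass* from $a$ to $a'$ is a walk from $a$ to $a'$ inside $S$. Its *cost* is its length, plus $d(a)+d(a')$, plus the penalties of the vertices of $S$ that it misses.

**Lemma 4.1.** *Every pass costs at least $2\Lambda(S)$. For any $a,a'\in S$ one can find a pass from $a$ to $a'$ of cost at most $2\Lambda(S)+\frac12\pi(S)$.*

**Proof.** Imagine two half-edges that lead out of $S$, one at $a$ and one at $a'$. Together with them, a pass crosses the boundary of every region $C\subseteq S$ that it meets at least twice. By (2.1), its length and the two depths pay $2\lambda_C$ for each such region. By (2.2) and $2b\le1$, the penalties pay $2\lambda_C$ for each of the other regions in $S$. This proves the first statement.

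For the second, start from the subtree of $F$ induced by $S$. As long as some dead region inside $S$ avoids $a,a'$ and has exactly one remaining edge leaving it, delete its vertices. Let $T'$ be the resulting tree and $S'$ its vertex set.

Consider a moment of the growth procedure at which $S$ is a union of components, and let $k$ of these meet $S'$. Their degrees in $T'$, with the two half-edges included, sum to $2k$. Each inactive one has degree at least 2, so the active ones have average degree at most 2. Integrating over time, and applying (2.2) to $S\setminus S'$, gives

$$c(T')+d(a)+d(a')\le2\Lambda(S)-2b\pi(S\setminus S').$$

One pass follows the path from $a$ to $a'$ in $T'$. Another also traverses every other edge of $T'$ twice. Their average cost is at most
$$c(T')+d(a)+d(a')+\tfrac12\pi(S)+\tfrac12\pi(S\setminus S'),$$
and the claim follows because $2b\ge\frac12$. □

Lemma 4.1 alone would not give a coefficient below $3/4$ in (3.4). To do better we control the ends of the pass.

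Let $T$ be a minimum spanning tree of $H$. For any partition of $H$ into $k\ge2$ parts, the edges between the parts have $\tilde x$-value at least
$$k(1-\eta)-M\ge(k-1)(1-3\eta).$$
Apply this to the components formed by the edges of length at most $\ell$, and integrate over $\ell$. We obtain

$$c(T)\le X_1/(1-3\eta).\tag{4.3}$$

Root $T$ at a vertex $v_0$ such that each *branch*, that is, each component of $T-v_0$, has $\omega$-value at most $M$. A weighted centroid has this property.

Replace every edge of $G$ by two parallel copies, each with half of its $z$-value, and discard the edges of value zero. Divide $\delta(S)$ into groups as follows. The edges at the vertices of one branch form one group, and each edge at $v_0$ forms a group by itself. Each group has $z$-value at most $M/2$. This remains true if we merge the two lightest groups whenever there are at least four. We end with three groups $Y_1,Y_2,Y_3$, some possibly empty, of values $m_i\le M/2$.

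Now form a graph $G'$ by replacing each cluster with a star, a variant of Tutte's gadget from matching theory. The star has a center $g_0$ and leaves $g_1,g_2,g_3$. The edges of $Y_i$ are attached to $g_i$ and keep their values. The edge $g_0g_i$ gets the value $1-m_i+2\eta$. Call the resulting vector $z'$, and let $Q'$ consist of $Q$ and all vertices of all stars.

A $Q'$-join $J$ contains an even number $k_S$ of edges of $\delta(S)$. We call $J$ *regular* at $S$ if $g_1,g_2,g_3$ all have degree 1. In that case, either $k_S=0$, or $k_S=2$ and the two edges lie in different groups. In the latter case we say that $J$ *passes* $S$.

**Lemma 4.2.** *The vector $z'$ is a fractional $Q'$-join. Let $J$ be drawn from the distribution of Theorem 2.2, and let $p$ be the probability that $J$ passes $S$. Then*

$$\Pr[\text{irregular at }S]\le3\eta,\qquad \tfrac12M-6\eta\le p\le\tfrac12M,\qquad {\rm E}\big[k_S\,\mathbf 1_{\text{irregular at }S}\big]\le12\eta.$$

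**Proof.** Let $W$ be a set of vertices of $G'$ with $r\notin W$ and $|W\cap Q'|$ odd. If $\delta(W)$ contains no star edge, it corresponds to a cut of $G$ that is odd for $Q$, so its value is at least 1. Each star edge has value more than $1/2$, so two star edges also suffice.

Suppose that $\delta(W)$ contains exactly one star edge $g_0g_i$, belonging to the cluster $S$. Add the rest of this star to $W$. The new set corresponds to a subset of $V\setminus\{r\}$ containing $S$, whose cut has $z$-value at least $1-\eta$. The addition raises the value of the non-star edges in the cut by at most $\max\{m_i,M-m_i\}=M-m_i$. Hence

$$z'(\delta(W))\ge(1-\eta)-(M-m_i)+(1-m_i+2\eta)=2+\eta-M\ge1.$$

The degree of a leaf $g_i$ in $J$ is odd and has mean at most $1+2\eta$. It therefore exceeds 1 with probability at most $\eta$, which gives the first estimate. The degree of $g_0$ is 1 or 3 and has mean at most $3-M+6\eta$. It therefore equals 1 with probability at least $M/2-3\eta$. If in addition $J$ is regular, then $J$ passes $S$, so $p\ge M/2-6\eta$. The other two estimates follow from
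$$2p+{\rm E}\big[k_S\,\mathbf 1_{\text{irregular at }S}\big]={\rm E}[k_S]\le M.\qquad\square$$

When $J$ passes $S$, let $a,a'\in H$ be the ends in $S$ of its two edges in $\delta(S)$.

**Lemma 4.3.** *One can find in polynomial time a pass for each pair $a,a'$ that occurs, such that its cost $\gamma(a,a')$ satisfies*

$${\rm E}\big[\gamma(a,a')\mid J\text{ passes }S\big]\le1.078\,X(S)+\tfrac37\pi(S)+\pi(S\cap D).$$

**Proof.** All probabilities in this proof are conditional on $J$ passing $S$. Let $\omega'(v)$ be the expected number of the two ends $a,a'$ that equal $v$, so that $\omega'(H)=2$. The bounds on the edge probabilities give $2p\,\omega'\le\omega$. By Lemma 4.2, $\omega(H)-4p\le24\eta$ and $1-13\eta\le2p\le1+\eta$. Consequently

$${\rm E}[d(a)+d(a')]\le\frac{X_2}{1-13\eta},\qquad\omega(W)\le\omega'(W)+26\eta\quad\forall W\subseteq H.\tag{4.4}$$

For an edge $f$ of $T$, let $q_f$ be the $\omega'$-value of the vertices below $f$. The ends $a,a'$ never lie in the same branch. So the path $R$ between them in $T$ contains $v_0$, and $\Pr[f\in R]=q_f$. Put

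$$\mu=\sum_{f\in T}c_f\min\{q_f,1-q_f\}.$$

We give one construction that is good when $\mu$ is large, and one that is good when $\mu$ is small.

*First construction.* The edges with $q_f\ge\frac12$, together with $v_0$, form a subtree $T_0$. Each vertex of $T_0$ lies on $R$ with probability at least $\frac12$.

Consider an edge $f\notin T_0$ whose upper end $v$ is in $T_0$, and let $T_f$ consist of $f$ and everything below it. We have $\Pr[f\in R]<\frac12\le\Pr[v\in R]$. Using extra randomness, choose an event of probability exactly $\frac12$ that contains the event $f\in R$ and is contained in the event $v\in R$. The pass follows $R$. When the chosen event occurs, it also traverses each edge of $T_f\setminus R$ twice.

Every vertex of $H$ is now visited with probability at least $\frac12$. An edge $e$ of $T_0$ is used $q_e$ times in expectation, and any other edge $e$ of $T$ is used $1-q_e$ times. The expected length is therefore $c(T)-\mu$. By (4.3) and (4.4), the expected cost is at most

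$$1.0014\,X(S)-\mu+\tfrac12\pi(S)+\pi(S\cap D).\tag{4.5}$$

The extra randomness can be removed. Given $a,a'$, we make the cheaper of the available choices for each $T_f$ separately.

*Second construction.* Each branch has $\omega'$-value at most 1, and the total is 2. Hence the edges with $q_f>\frac23$ form a path $R_0$ containing $v_0$, possibly without edges. Let $s,t$ be its ends. Define $\psi_f=1-q_f$ for $f\in R_0$, and $\psi_f=q_f$ for the other edges of $T$. Then $c(\psi)\le2\mu$.

Let $n(W)$ be the number of the ends $s,t$ in $W$, counted with multiplicity. The signed measure $\omega'-n$ has total zero, and its value on the vertices below $f$ is $\pm\psi_f$. It is thus the excess of a flow on $T$ with absolute values $\psi$. This gives
$$\omega'(W)\le n(W)+\psi(\delta(W))\qquad\forall W\subseteq H.$$
Every nontrivial cut of $H$ has a side $W$ with $n(W)\le1$. For this side, (4.4) gives

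$$(\tilde x_H+\psi)(\delta(W))\ge2-2\eta-\omega(W)+\psi(\delta(W))\ge2-n(W)-28\eta\ge(2-n(W))(1-28\eta).$$

So Theorem 2.3 applies to $\xi=(\tilde x_H+\psi)/(1-28\eta)$. It yields a walk from $s$ to $t$ through all of $H$, of length at most $1.534\,(X_1+2\mu)$.

Add to this walk the symmetric difference of $R$ and $R_0$, whose expected length is $c(\psi)\le2\mu$. The resulting multigraph is connected, spans $H$, and has the degree parities of a walk from $a$ to $a'$. Its Euler trail is a pass. By (4.4), the expected cost is at most

$$1.534\,X(S)+5.068\,\mu+\pi(S\cap D).\tag{4.6}$$

For each pair take the cheaper of the two passes. Adding $\frac67$ of (4.5) to $\frac17$ of (4.6) gives $\mu$ a negative coefficient, and proves the bound. The distribution of $J$ is explicit, so the numbers $q_f$ and both constructions can be computed in polynomial time. □

**Proof of Lemma 3.2.** For each pair $a,a'$ use the cheaper of the passes from Lemmas 4.1 and 4.3, and continue to write $\gamma$ for its cost. Then $2\Lambda(S)\le\gamma\le2\Lambda(S)+\frac12\pi(S)$. Since $\Lambda(S)\le\frac38\pi(S)$, we also have $\gamma\le2\pi(S)-2\Lambda(S)$. Together these bounds give

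$$\max\{\gamma,\pi(S)\}\le\pi(S)+\tfrac12\big(\gamma-2\Lambda(S)\big).\tag{4.7}$$

Given $J$, take its non-star edges as edges of $G$. At each cluster that $J$ passes, insert the chosen pass. At each cluster where $J$ is irregular, insert the subset of $T$ that makes all degrees in $H$ even; it exists because $k_S$ is even. The odd vertices of the resulting multigraph are exactly those of $Q$. Discarding the components that do not meet $K$ leaves a completion.

Define the *reduced length* of a non-star edge as its length minus the depths of those of its ends that lie in clusters. It is nonnegative by (2.1). The expected reduced length of $J$ is thus at most $c(z)-\frac12\sum_SX(S)$.

We pay the full penalty of every vertex of $\bar K$ outside the clusters. To each cluster $S$ we charge the retained edges inserted in it, the depths in $S$ of the retained edges of $\delta(S)$, and the penalties of its missed vertices. This charge is:

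- $\pi(S)$, if $J$ is regular at $S$ and $k_S=0$;
- at most $\max\{\gamma,\pi(S)\}$, if $J$ passes $S$, since the pass is either retained or discarded together with its two boundary edges;
- at most $\pi(S)+c(T)+k_S\Lambda(S)$, if $J$ is irregular at $S$.

Recall that $\gamma-2\Lambda(S)\ge0$ and $p\le(1+\eta)/2$. By (4.3), (4.7) and Lemmas 4.2 and 4.3, the expected charge minus $\frac12X(S)$ is at most

$$\begin{aligned}
&\pi(S)+\frac{1+\eta}{4}\Big(1.078\,X(S)+\tfrac37\pi(S)+\pi(S\cap D)-2\Lambda(S)\Big)+\frac{3\eta\,X(S)}{1-3\eta}+12\eta\,\Lambda(S)-\tfrac12X(S)\\
&\qquad\le1.1072\,\pi(S)+0.2501\,\pi(S\cap D)-0.4988\,\Lambda(S)-0.23\,X(S).
\end{aligned}$$

Summing over the clusters, the expected cost of the completion is at most

$$\begin{aligned}
&c(z)+1.1072\,\pi(\bar K)+0.2501\,\pi(D)-0.958\,\Lambda^*&&\text{(from (4.2))}\\
&\qquad\le c(z)+0.748\,\pi(\bar K)+0.61\,\pi(D)+0.48\,\Delta/\eta&&\text{(from (4.1))}.
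\end{aligned}$$

The last step uses $0.3592\le0.958\,b\le0.3593$. Since $c(z)\le\frac12L+c(u)$ and $\pi(D)\le P(\bar K)/\eta$, this is at most (3.4). We try each of the polynomially many joins in the distribution and keep the cheapest completion. □

## 5. Analysis of the CB heuristic

Fix a rational $\varepsilon\in(0,\frac12]$, and let $\mathcal A$ be a polynomial time $(\frac32-\varepsilon)$-approximation algorithm for the metric TSP. The CB heuristic runs the growth procedure afresh with $b=1/\varepsilon$, and applies $\mathcal A$ to the set $K_0$ of vertices in no dead region. It returns the cheaper of this tour and the tour of the CL heuristic. Selecting the vertices for a TSP algorithm by a growth procedure is an idea of Archer et al. (2011).

**Theorem 5.1.** *We have*
$$Z^{\rm CB}/Z^*\le\frac32-\frac{\varepsilon^2}{6\cdot10^7}.$$
*If the guarantee of $\mathcal A$ holds relative to the Held–Karp bound, then $Z^*$ may be replaced by $Z_{\rm LP}$. If $\mathcal A$ is randomized, with a guarantee in expectation, the same bounds hold in expectation.*

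**Proof.** For the first statement let $(x,y)$ represent an optimal tour. For the second let it be an optimal solution of Problem $P(r)$. The set $V\setminus K_0$ is a union of dead regions, so (2.2) and (3.1) give

$$\pi(V\setminus K_0)=\varepsilon\Lambda(V\setminus K_0)\le\varepsilon\big(\Gamma+b\pi(\bar K)\big)\le\tfrac\varepsilon2L+P.$$

Let $A_\tau$ be the incidence vector of the set given by Lemma 2.5(c) for $U_\tau$, and put
$$x'=x+2\int_0^1A_\tau\,d\tau.$$
Then $c(x')\le L+4P/\varepsilon$.

If $(x,y)$ represents a tour, then $U_\tau$ does not depend on $\tau$, and we use the same set for all $\tau$. In that case $x'$ is a closed walk through $K_0$, together with some doubled edges that can be dropped. So an optimal tour of $K_0$ has length at most $c(x')$.

In general, let $W$ meet $K_0$ and avoid $r$, and put $h=\hat y(W\cap K)$. For $\tau>h$ we have $W\cap K\subseteq U_\tau$, so $A_\tau$ crosses $\delta(W)$. Hence $x'(\delta(W))\ge2h+2(1-h)=2$. By Lemma 2.1(b), the Held–Karp bound on $K_0$ is at most $c(x')$.

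In either case the tour found by $\mathcal A$ has (expected) cost at most

$$\Big(\frac32-\varepsilon\Big)\Big(L+\frac{4P}\varepsilon\Big)+\frac\varepsilon2L+P=\Big(\frac32-\frac\varepsilon2\Big)L+\Big(\frac6\varepsilon-3\Big)P.$$

Give this bound the weight $\theta=\kappa\varepsilon/6$, and give the bound of Theorem 3.3 the weight $1-\theta$. The coefficient of $L$ becomes $\frac32-\theta\varepsilon/2$. The coefficient of $P$ becomes $\frac32-\theta(\frac92-\kappa)$, which is smaller. Finally, $\theta\varepsilon/2=\kappa\varepsilon^2/12=\varepsilon^2/(6\cdot10^7)$. □

Karlin, Klein and Oveis Gharan (2023) give a deterministic algorithm with $\varepsilon=10^{-36}$ relative to the Held–Karp bound. Gurvits, Klein and Leake (2024) give a randomized algorithm with $\varepsilon=10^{-34}$.

**Corollary 5.2.** *There is a deterministic polynomial time algorithm of cost at most $(\frac32-10^{-80})Z_{\rm LP}$. There is a randomized polynomial time algorithm of expected cost at most $(\frac32-10^{-76})Z^*$.* □

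## 6. Extensions

In the prize collecting stroll problem, the tour is replaced by a path between two given vertices. Li (2026a) reduces this problem to ours with an arbitrarily small additive loss in the ratio. For $\varepsilon=10^{-36}$ the saving in Theorem 5.1 is strictly larger than $10^{-80}$. So the metric stroll problem also has a $(\frac32-10^{-80})$-approximation algorithm, relative to its optimal cost.

We have not tried to optimize $\kappa$. It remains open whether the coefficient of $P$ in (1.2) can be lowered to 1, and whether the saving in (1.3) can be made linear in $\varepsilon$.

## Appendix: A proof of Lemma 2.5

The argument for part (b) is Alimi's. The argument for part (c) follows Archer et al.

By (2.2),
$$\Gamma(U)=\Lambda(\bar K\cup U)-\Lambda(\bar K)\le b\pi(U),$$
which is (a).

Call the vertices of $K\setminus U$ *anchors*; the root is one of them. Scan the edges of $B$ in the order in which they entered $F$. Accept an edge unless, together with the edges already accepted, it would connect two anchors. Each tree of the accepted forest $A$ on $K$ contains exactly one anchor.

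Fix a moment between two events of the growth procedure, and let $C$ be a component that meets $K$. The edges of $B$ inside $C$ form a tree on $C\cap K$, and they precede all edges of $B$ that leave $C$. If $C$ has no anchor, they are therefore all accepted. Otherwise the accepted ones connect each vertex of $C\cap K$ to an anchor in $C$. It follows that contracting the components turns $A$ into a forest in which each tree has at most one component with an anchor.

Let $I\subseteq A$, and write $\deg_I(C)=|I\cap\delta(C)|$. A tree on $k$ nodes has degree sum $2(k-1)$. So $\sum_C\deg_I(C)$ is at most twice the number of components that have no anchor and have $\deg_I(C)>0$. Hence

$$\sum_{C\text{ active}}\deg_I(C)\le2n_U+n_1.\tag{A.1}$$

Here $n_U$ is the number of active components with $\emptyset\neq C\cap K\subseteq U$. The number $n_1$ counts the inactive components that have no anchor and have $\deg_I(C)=1$; all of these are dead regions. By (2.1), the integral over time of the left side of (A.1) is $c(I)$. The integral of $n_U$ is $\Gamma(U)$.

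For (c), let $I$ be the union of the paths in $A$ from the vertices of $U\cap K_0$ to their anchors. A dead region without an anchor contains no end of such a path, so it cannot have $\deg_I(C)=1$. Thus $n_1=0$ at all times, and $c(I)\le2\Gamma(U)\le2b\pi(U)$.

For (b), let $I$ be the symmetric difference of the paths in $A$ from the vertices of $U\cap Q$ to their anchors. Every vertex of $U$ then has even degree in $B+I$.

Contracting the components turns $B$ into a tree. So $\deg_B(C)-2$ has a nonpositive sum over the components that meet $K$ and avoid $r$. By pruning, each inactive one among them has $\deg_B(C)\ge2$. For a component counted by $n_1$, the number $\deg_B(C)+\deg_I(C)$ is even, so $\deg_B(C)\ge3$. Therefore

$$\sum_{C\text{ active}}\deg_B(C)\le2n_K-n_1,$$

where $n_K$ is the number of active components that meet $K$. Adding (A.1) and integrating over time gives
$$c(B)+c(I)\le2\Gamma+2\Gamma(U)\le2\Gamma+2b\pi(U).\qquad\square$$
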